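\documentclass[letterpaper,10pt]{scrartcl}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A sharp convergence rate for the surrogate scores of multilevel Stein variational gradient descent in glacier ice models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multilevel Stein variational gradient descent evaluates only the scores of its surrogate posteriors, whereas its analysis assumes only that the values of the surrogate forward maps converge. We ask whether convergence of the values forces convergence of the scores for glacier models with Glen's flow law, whose viscosity is infinite wherever the strain rate vanishes. The answer is yes. For flow law exponent $n>1$, an error $\delta$ of the forward map in $L^2$ of the prior implies an error of order at most $\delta^{1/(2n+1)}$ of its gradient and of the square root of the relative Fisher information. The bound requires no regularization, no spatial regularity of the flow, and no condition on the meshes. It follows from an estimate of Sobolev order $1+1/(2n)$ in the sliding parameters that holds uniformly over all Galerkin discretizations. Examples on an ice slab show that the exponent, which is $1/7$ for $n=3$, is optimal in this class, and that at a prescribed parameter the adjoint gradients of a convergent hierarchy can have the wrong limit.
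\end{abstract}

\section{Introduction}

When a Bayesian inverse problem is governed by a partial differential equation, every computation is done with a discretized forward map. The standard theory bounds the resulting error of the posterior by the error in the values of that map \cite{Stuart}. Many sampling methods, however, access the posterior only through its score, the gradient of its log-density. For these methods it also matters whether the derivatives of the discretized map with respect to the parameters are accurate.

Stein variational gradient descent (SVGD) \cite{LiuWang} is such a method. Its multilevel version (MLSVGD) \cite{AVP} moves an ensemble of particles with the scores of increasingly accurate surrogate posteriors. Alsup, Hartland, Peherstorfer, and Petra \cite{AHPP} bound its costs under an assumed convergence rate of SVGD and apply it to infer the basal sliding coefficient of the Arolla glacier. Their hypothesis on the accuracy of the surrogates is that the forward maps $G^{(\ell)}$ converge geometrically in $L^2$ of the prior. The multilevel particle analysis of Weissmann and Zech \cite[Assumption~3.3]{WZ} instead postulates uniform geometric convergence of the scores and Hessian bounds that are independent of the level. Recent convergence rates for the mean-field flow in strong norms also require smooth targets \cite{CCCF}.

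In general, accurate values do not imply accurate gradients, even for uniformly Lipschitz maps, as the error $\delta\sin(\theta/\delta)$ shows. One would normally exclude this with a bound on second derivatives. The glacier model of \cite{AHPP} offers no evident bound of this kind, because it uses Glen's law without regularization. The coefficient of the adjoint equation blows up where the computed strain rate vanishes, and this set changes with the parameter and with the level. We therefore ask: \emph{do the scores that MLSVGD follows in the glacier problem converge to the score of the exact posterior, and does the hypothesis of \cite{AHPP} already determine a rate?}

Finite element error estimates for power-law Stokes flow concern the state at a fixed parameter \cite{JR,BBDR,DFH}. Adjoint gradients are routinely used for ice sheets \cite{PMSG}, and their accuracy has been studied numerically \cite{MM}. Schmidt \cite{Schmidt} proves differentiability of the power-law Stokes operator after regularizing the viscosity and adding a diffusion term. Linearization in weighted spaces is known from the optimal control of quasilinear equations \cite{CF}, and a general criterion for directional differentiability of solution maps is given in \cite{CW}. We know of no earlier result on the convergence of the discrete gradients for the unregularized model, with or without a rate.

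In this work, we prove that any two Galerkin models with Glen exponent $n>1$, one of which may be the exact model, satisfy
\begin{equation}\label{eq:intro}
 \|\nabla G-\nabla \widetilde G\|_{L^2(\pi_0)}\le C\,\|G-\widetilde G\|_{L^2(\pi_0)}^{1/(2n+1)}\,,
\end{equation}
where $\pi_0$ is the Gaussian prior and $C$ does not depend on the discretizations. The same rate holds for the scores and for the particle updates and stopping criterion of MLSVGD. The result covers bounded observation operators and, up to a logarithmic factor, almost every placement of point sensors on a planar glacier with $n\le3$. We also prove that the exponent in \eqref{eq:intro} cannot be increased and that convergence at every parameter fails.

The proof inserts the tangent line of the solution path into the energy as a competitor. The resulting Taylor remainder of $|\cdot|^p$, $p=1+1/n$, has no useful pointwise bound, but its integral against $|z|^{-2-p}$ has a sign. Deriving fractional regularity from competitors is in the spirit of Savar\'e \cite{Savare}, who uses translations in space. The choice of the weight comes from the classical fact that $|z|^p$ is a multiple of the fundamental solution of the Riesz derivative of order $p+1$, which also underlies the Fourier description of subspaces of $L^p$ \cite{Koldobsky}.

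Section~\ref{sec:prelim} describes the inverse problem and the class of models. Section~\ref{sec:main} proves \eqref{eq:intro} and its consequences for MLSVGD. Section~\ref{sec:slab} contains the two counterexamples, and Section~\ref{sec:conc} states what remains open.

\section{Preliminaries}\label{sec:prelim}

This section recalls where the scores enter MLSVGD and writes the glacier model and its discretizations in a common form.

\subsection{Bayesian inverse problems and MLSVGD}

Let $\pi_0$ be a nondegenerate Gaussian density on $\R^d$, let $G:\R^d\to\R^q$ be the parameter-to-observable map, and let $y\in\R^q$ be data with positive definite noise covariance $\Sigma$. The posterior and its score are
\begin{equation}\label{eq:post}
 \pi(\theta)\propto \exp\Big(-\frac12\norm{y-G(\theta)}_{\Sigma^{-1}}^2\Big)\pi_0(\theta)\,,\qquad
 \nabla\log\pi=(\nabla G)^\top\Sigma^{-1}(y-G)+\nabla\log\pi_0\,.
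\end{equation}
Surrogates $G^{(\ell)}$ define posteriors $\pi^{(\ell)}$ in the same way. The following is \cite[Assumption~6]{AHPP}.

\begin{assumption}\label{asm:values}
There are $b_0,\alpha>0$ and $s>1$ such that $\|G-G^{(\ell)}\|_{L^2(\pi_0)}\le b_0s^{-\alpha\ell}$ for all $\ell\ge1$.
\end{assumption}

On level $\ell$, MLSVGD with kernel $K$ moves the particles $\theta^{[1]},\dots,\theta^{[N]}$ along the negative of
\begin{equation}\label{eq:update}
 \hat g^{(\ell)}(\theta)=-\frac1N\sum_{i=1}^N\Big(K(\theta^{[i]},\theta)\nabla\log\pi^{(\ell)}(\theta^{[i]})+\nabla_1K(\theta^{[i]},\theta)\Big)\,.
\end{equation}
It leaves the level once $\bar g^{(\ell)}=N^{-1}\sum_j|\hat g^{(\ell)}(\theta^{[j]})|$ is below a tolerance. We write $\hat g$ and $\bar g$ for the same quantities with the exact score. The relative Fisher information is $\mathcal I(\widetilde\pi\mid\pi)=\int|\nabla\log\widetilde\pi-\nabla\log\pi|^2\dd\widetilde\pi$.

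\subsection{Nonlinear Stokes forward model}\label{sec:stokes}

Let $\Omega$ be a bounded Lipschitz domain in two or three dimensions, with a bed $\Gamma_b$ of positive surface measure and a top surface $\Gamma_t$. Fix $n>1$ and set
\[
 p=1+1/n\in(1,2)\,,\qquad F(x)=|x|^p/p\,.
\]
The velocity in \cite[Section~4.1]{AHPP} minimizes
\begin{equation}\label{eq:stokes}
 \int_\Omega F(Dv)+\frac12\int_{\Gamma_b}\big(\mathrm e^{\theta\cdot\psi}|v_{\mathrm{tan}}|^2+\omega|v_{\mathrm{nor}}|^2\big)-\int_\Omega\rho\boldsymbol g\cdot v
\end{equation}
over divergence-free $v\in W^{1,p}(\Omega)$ with trace in $L^2(\Gamma_b)$. Here $Dv$ is the strain rate multiplied by $(2^{(n-1)/2}/A)^{1/(n+1)}$, where $A$ is the flow rate factor. The constant $\omega>0$ penalizes flow through the bed, and $\rho\boldsymbol g$ is the gravitational force. The vector $\psi$ collects the hat functions that interpolate the log sliding coefficient, so that $|\psi|\le1$.

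\subsection{Power-law models}

A \emph{power-law model} consists of finite measure spaces $X$ and $Y$, a separable Banach space $V$, and linear maps $D:V\to L^p(X;\R^k)$ and $T:V\to L^2(Y;\R^{k'})$ such that
\[
 \norm v=\norm{Dv}_{L^p}+\norm{Tv}_{L^2}\,,
\]
together with a measurable $\psi:Y\to\R^d$ with $|\psi|\le1$, an offset $e_0\in L^p(X;\R^k)$, a load $f\in V^*$, and a bounded linear observation operator $B:V\to\R^q$. Its \emph{size} is the largest of $\norm{e_0}_{L^p}$, $\norm f$, and $\norm B$. Its energy is
\[
 J_\theta(v)=\int_XF(Dv+e_0)+\frac12\fb_\theta(v,v)-f(v)\,,\qquad \fb_\theta(u,v)=\int_Y\mathrm e^{\theta\cdot\psi}\,Tu\cdot Tv\,.
\]
The space $V$ is reflexive and $J_\theta$ is continuous, strictly convex, and coercive. Hence there is a unique minimizer $u_\theta$, and we set $G(\theta)=Bu_\theta$.

\begin{assumption}\label{asm:model}
The maps $G$ and $G^{(\ell)}$ come from power-law models with the same exponent $n$ and with sizes at most $\Lambda$.
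\end{assumption}

The energy \eqref{eq:stokes} has this form with $e_0=0$, where $Y$ consists of two copies of $\Gamma_b$ and $\psi=0$ on the copy that carries the penalty. Korn's inequality gives $\norm v_{W^{1,p}}\le C\norm v$ for all vector fields, divergence-free or not. Thus, if the observations are bounded on $W^{1,p}$, as local averages of the surface velocity are, then Assumption~\ref{asm:model} holds for \emph{every} family of closed trial spaces. This includes the discretely divergence-free Taylor--Hood spaces on arbitrary meshes. The domain may also vary with the level if the constants in the Korn and trace inequalities stay bounded. Point sensors are treated in Section~\ref{sec:mlsvgd}.

Below, $C$ denotes constants that depend only on $n$, $d$, $q$, $\Lambda$, $\pi_0$, $y$, and $\Sigma$, and $a\lesssim b$ means $a\le C\mathrm e^{C|\theta|}b$. Note that $\mathrm e^{C|\theta|}$ is integrable against $\pi_0$.

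In all proofs we may take $k=1$. Indeed, $|x|^p=\int_{S^{k-1}}|x\cdot\sigma|^p\dd\sigma$ for a suitably normalized surface measure. Replacing $X$ by $X\times S^{k-1}$, $Dv$ by $Dv\cdot\sigma$, and $e_0$ by $e_0\cdot\sigma$ therefore changes neither the energy nor the norm. For real $x,x'$, the secant slope $\kappa(x,x')=\int_0^1F''(x+t(x'-x))\dd t\in(0,\infty]$ satisfies the elementary bounds
\begin{equation}\label{eq:secant}
 (p-1)(|x|+|x'|)^{p-2}\le\kappa(x,x')\le2(|x|+|x'|)^{p-2}\,.
\end{equation}
We use the convention $\infty\cdot0=0$. The following stability estimates are standard, and we include the proof to track the constants.

\begin{proposition}\label{prop:stab}
For a power-law model of size at most $\Lambda$, we have $\norm{u_\theta}\lesssim1$, and $\norm{u_{\theta'}-u_\theta}\lesssim|\theta'-\theta|$ if $|\theta'-\theta|\le1$. If $\norm v+\norm{v'}\lesssim1$, then
\begin{equation}\label{eq:growth}
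 \norm{v-v'}^2\lesssim\langle J_\theta'(v)-J_\theta'(v'),v-v'\rangle\,,\qquad \norm{v-u_\theta}^2\lesssim J_\theta(v)-J_\theta(u_\theta)\,.
\end{equation}
\end{proposition}

\begin{proof}
The first bound follows from $J_\theta(u_\theta)\le J_\theta(0)\le\Lambda^p$ and $\fb_\theta(v,v)\ge\mathrm e^{-|\theta|}\norm{Tv}_{L^2}^2$. With $M=|Dv+e_0|+|Dv'+e_0|$, H\"older's inequality gives
\[
 \norm{D(v-v')}_{L^p}^2\le\norm M_{L^p}^{2-p}\int_XM^{p-2}|D(v-v')|^2\,.
\]
Together with \eqref{eq:secant}, this proves the first inequality in \eqref{eq:growth}. The second follows by integrating along the segment from $u_\theta$ to $v$. For the Lipschitz bound, apply the first inequality to $u_{\theta'}$ and $u_\theta$, and use $J_\theta'(u_{\theta'})=(\fb_\theta-\fb_{\theta'})(u_{\theta'},\cdot)$.
\end{proof}

\section{Convergence of the surrogate scores}\label{sec:main}

We first show that the gradients exist, then that they have a fractional derivative bounded independently of the model, and finally that this bound turns Assumption~\ref{asm:values} into a rate for the scores.

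\subsection{Existence of the gradients}

Fix $\theta$ and $\xi\in\R^d$, and write $u=u_\theta$ and $e=Du+e_0$. Let $\fb_\theta'$ and $\fb_\theta''$ be the first two derivatives of $\fb_\theta$ in the direction $\xi$. Define
\[
 V_\theta=\Big\{v\in V:\ Dv=0\text{ a.e.\ on }\{e=0\},\ \int_{\{e\ne0\}}|e|^{p-2}|Dv|^2<\infty\Big\}
\]
and, on this space,
\[
 \fa_\theta(w,v)=\int_{\{e\neq0\}}F''(e)[Dw,Dv]+\fb_\theta(w,v)\,.
\]
Both are unchanged by the reduction to $k=1$, as one sees by differentiating the spherical formula twice at $x\neq0$. The argument for the next statement is of the type used in \cite{CF,CW}.

\begin{proposition}\label{prop:diff}
For every $\theta$ and $\xi$, the quotients $(u_{\theta+z\xi}-u_\theta)/z$ converge weakly in $V$, as $z\to0$, to the unique $w=\partial_\xi u_\theta\in V_\theta$ with
\begin{equation}\label{eq:lin}
 \fa_\theta(w,v)=-\fb_\theta'(u_\theta,v)\,,\qquad v\in V_\theta\,.
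\end{equation}
In particular, $G$ is differentiable at every $\theta$, and $|\nabla G(\theta)|\lesssim1$.
\end{proposition}

\begin{proof}
The quotients $w_z$ are bounded by Proposition~\ref{prop:stab}. Put $e_z=Du_{\theta+z\xi}+e_0$, $\kappa_z=\kappa(e,e_z)$, and $\kappa_*=(p-1)|e|^{p-2}$. Subtracting the optimality conditions gives
\begin{equation}\label{eq:quot}
 \int_X\kappa_zDw_zDv+\fb_{\theta+z\xi}(w_z,v)=-\frac1z(\fb_{\theta+z\xi}-\fb_\theta)(u,v)\,,\qquad v\in V\,.
\end{equation}
The choice $v=w_z$ shows that $\zeta_z=\kappa_z^{1/2}Dw_z$ is bounded in $L^2$. Every sequence $z\to0$ thus has a subsequence along which $w_z\rightharpoonup w$ in $V$, $\zeta_z\rightharpoonup\zeta$ in $L^2$, and $e_z\to e$ both in $L^p$ and almost everywhere.

By \eqref{eq:secant} and Vitali's theorem, $\kappa_z^{-1/2}\to\kappa_*^{-1/2}$ in $L^{2p/(2-p)}$. Passing to the weak limit in $Dw_z=\kappa_z^{-1/2}\zeta_z$ gives $Dw=\kappa_*^{-1/2}\zeta$, and hence $w\in V_\theta$. For $v\in V_\theta$, the bound $\kappa_z\le C\kappa_*$ and dominated convergence give $\kappa_z^{1/2}Dv\to\kappa_*^{1/2}Dv$ in $L^2$. Therefore \eqref{eq:quot} converges to \eqref{eq:lin}.

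Since $\fa_\theta$ is positive definite, \eqref{eq:lin} has only one solution. So the whole family converges, and its limit is linear in $\xi$. Finally, a locally Lipschitz map on $\R^d$ that is G\^ateaux differentiable at a point is differentiable there.
\end{proof}

The symmetric form $\fa_\theta$ is the linearized Stokes operator of adjoint codes such as \cite{PMSG}, with regions of zero strain rate treated as rigid. Thus $\nabla G^{(\ell)}$ is the adjoint gradient on level $\ell$.

\subsection{A regularity bound that is independent of the level}

For real $x$ and $v$, let $\mathcal B(x,v)=F(x+v)-F(x)-F'(x)v\ge0$.

\begin{proposition}\label{prop:scalar}
For $x\ne0$, $v\in\R$, and $\varepsilon>0$,
\begin{equation}\label{eq:scalar}
 \int_{|z|>\varepsilon}\mathcal B(x,zv)\,\frac{\mathrm dz}{|z|^{2+p}}\ \le\ \int_{|z|>\varepsilon}\frac12F''(x)(zv)^2\,\frac{\mathrm dz}{|z|^{2+p}}=\frac{\varepsilon^{1-p}}{p-1}F''(x)v^2\,.
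\end{equation}
\end{proposition}

\begin{proof}
By scaling and symmetry, we may assume $x=v=1$. With $S=1/\varepsilon$, the right-hand side is then $S^{p-1}$. Let $\Phi$ be the odd primitive of $F$. The substitution $|z|=1/t$ turns the left-hand side into
\begin{align*}
 \int_0^S\big(F(t+1)+F(t-1)-2F(t)\big)\dd t&=\Phi(S+1)+\Phi(S-1)-2\Phi(S)\\
 &=\int_0^1(1-t)\big(F'(S+t)+F'(S-t)\big)\dd t\,.
\end{align*}
It suffices to show that $F'(S+t)+F'(S-t)\le2S^{p-1}$. For $t\le S$, this is the concavity of $F'$ on $[0,\infty)$. For $t>S$, the sum equals $(t+S)^{p-1}-(t-S)^{p-1}\le(2S)^{p-1}$.
\end{proof}

The constant one in \eqref{eq:scalar} is essential. It makes two terms that diverge as $\varepsilon\to0$ cancel in the next proof.

\begin{proposition}\label{prop:reg}
For every power-law model of size at most $\Lambda$ and every unit vector $\xi$,
\begin{equation}\label{eq:reg}
 \int_{\R^d}\int_{-1}^1\frac{\norm{u_{\theta+z\xi}-u_\theta-z\,\partial_\xi u_\theta}^2}{|z|^{2+p}}\dd z\ \pi_0(\theta)\dd\theta\le C\,.
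\end{equation}
\end{proposition}

\begin{proof}
Write $u=u_\theta$ and $w=\partial_\xi u_\theta$. As a weak limit of continuous maps into a separable space, $w$ is measurable in $\theta$, and $\norm w\lesssim1$. Let $m(\theta)=J_\theta(u_\theta)$ be the minimal energy. The inequalities
\[
 (J_{\theta'}-J_\theta)(u_{\theta'})\le m(\theta')-m(\theta)\le(J_{\theta'}-J_\theta)(u_\theta)
\]
show that $\partial_\xi m=\frac12\fb_\theta'(u,u)$, which is locally Lipschitz. By Proposition~\ref{prop:diff},
\begin{equation}\label{eq:m2}
 \partial_\xi^2m=\tfrac12\fb_\theta''(u,u)+\fb_\theta'(u,w)\,.
\end{equation}
In particular, $|m|+|\partial_\xi m|+|\partial_\xi^2m|\lesssim1$.

For $|z|\le1$, consider the excess energy of the tangent line,
\[
 \Delta(\theta,z)=J_{\theta+z\xi}(u+zw)-m(\theta+z\xi)\ge0\,.
\]
By \eqref{eq:growth},
\begin{equation}\label{eq:excess}
 \norm{u_{\theta+z\xi}-u-zw}^2\pi_0(\theta)\le\chi(\theta)\Delta(\theta,z)\,,\qquad \chi(\theta)=C\mathrm e^{C\sqrt{1+|\theta|^2}}\pi_0(\theta)\,.
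\end{equation}
The weight $\chi$ is smooth, and all its derivatives decay faster than any exponential.

We now expand $\Delta$. Set
\[
 \mathcal B_\theta(z)=\int_X\mathcal B(e,zDw)\,,\qquad Q_\theta=\int_{\{e\ne0\}}F''(e)|Dw|^2\,.
\]
Testing \eqref{eq:lin} with $w$ gives $Q_\theta+\fb_\theta(w,w)=-\fb_\theta'(u,w)$, so $Q_\theta\lesssim1$. The friction energy $\frac12\fb_{\theta+z\xi}(u+zw,u+zw)$ is smooth in $z$, with third derivative $\lesssim1$ in absolute value. By \eqref{eq:m2}, its second derivative at $z=0$ is
\[
 \tfrac12\fb_\theta''(u,u)+2\fb_\theta'(u,w)+\fb_\theta(w,w)=\partial_\xi^2m-Q_\theta\,.
\]
Because $J_\theta'(u)=0$, the first-order terms of $J_{\theta+z\xi}(u+zw)$ add up to $z\,\partial_\xi m$. Hence
\begin{equation}\label{eq:split}
 \Delta(\theta,z)=\Big[\mathcal B_\theta(z)-\frac{z^2}2Q_\theta\Big]-\Big[m(\theta+z\xi)-m(\theta)-z\,\partial_\xi m(\theta)-\frac{z^2}2\partial_\xi^2m(\theta)\Big]+r(\theta,z)\,,
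\end{equation}
where $|r(\theta,z)|\lesssim|z|^3$.

We integrate \eqref{eq:split} against $\chi(\theta)|z|^{-2-p}$ over $\theta\in\R^d$ and $\varepsilon<|z|<1$. Each term is absolutely integrable on this set. In the first bracket we integrate in $z$ first. Since $Dw=0$ on $\{e=0\}$ and $\mathcal B\ge0$, Proposition~\ref{prop:scalar} gives
\[
 \int_{\varepsilon<|z|<1}\Big[\mathcal B_\theta(z)-\frac{z^2}2Q_\theta\Big]\frac{\mathrm dz}{|z|^{2+p}}\le\frac{\varepsilon^{1-p}}{p-1}Q_\theta-\frac{\varepsilon^{1-p}-1}{p-1}Q_\theta=\frac{Q_\theta}{p-1}\lesssim1\,.
\]
In the second bracket we integrate in $\theta$ first. After a translation and integration by parts, its integral against $\chi$ equals
\[
 \int_{\R^d}m(\theta)\Big[\chi(\theta-z\xi)-\chi(\theta)+z\,\partial_\xi\chi(\theta)-\frac{z^2}2\partial_\xi^2\chi(\theta)\Big]\dd\theta\,,
\]
which is at most $C|z|^3$ in absolute value. The integral of $r$ against $\chi$ obeys the same bound. Since $p<2$, the function $|z|^{3-2-p}$ is integrable on $(-1,1)$. The total is therefore bounded independently of $\varepsilon$. Letting $\varepsilon\to0$ and using \eqref{eq:excess} proves \eqref{eq:reg}.
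\end{proof}

The left-hand side of \eqref{eq:reg} is a squared Sobolev seminorm of order $(p+1)/2=1+1/(2n)$. For $n=3$, the velocity thus has $7/6$ derivatives in the sliding parameters, uniformly over all discretizations.

\subsection{Error bound for the scores}

We can now prove the main result.

\begin{proposition}\label{prop:main}
Let $G$ and $\widetilde G$ come from power-law models with exponent $n$ and sizes at most $\Lambda$, and let $\pi$ and $\widetilde\pi$ be their posteriors. With $\delta=\|G-\widetilde G\|_{L^2(\pi_0)}$,
\begin{equation}\label{eq:main}
 \|\nabla\widetilde G-\nabla G\|_{L^2(\pi_0)}+\norm{\nabla\log\widetilde\pi-\nabla\log\pi}_{L^1(\pi_0)}+\mathcal I(\widetilde\pi\mid\pi)^{1/2}\le C\,\delta^{1/(2n+1)}\,.
\end{equation}
In particular, under Assumptions~\ref{asm:values} and~\ref{asm:model}, these three errors on level $\ell$ are $\mathcal O(s^{-\alpha\ell/(2n+1)})$.
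\end{proposition}

\begin{proof}
Let $\xi_1,\dots,\xi_d$ be the coordinate vectors. For $g\in H^1_{\mathrm{loc}}(\R^d;\R^q)$, put $R_ig(\theta,z)=g(\theta+z\xi_i)-g(\theta)-z\,\partial_ig(\theta)$ and
\[
 \mathcal S(g)=\int(1+|\theta|)|\nabla g|^2\dd\pi_0+\sum_{i=1}^d\int\!\!\int_0^1\frac{|R_ig(\theta,z)|^2}{z^{2+p}}\dd z\dd\pi_0(\theta)\,.
\]
We claim that
\begin{equation}\label{eq:interp}
 \norm{\nabla g}_{L^2(\pi_0)}^2\le C\Big(h^{-2}\norm g_{L^2(\pi_0)}^2+h^{p-1}\mathcal S(g)\Big)\,,\qquad0<h\le1\,.
\end{equation}
Solve the definition of $R_ig$ for $\partial_ig$, square, and average over $z\in[h/2,h]$. This gives
\[
 |\partial_ig(\theta)|^2\le\frac C{h^3}\int_{h/2}^h\big(|g(\theta+z\xi_i)|^2+|g(\theta)|^2\big)\dd z+Ch^{p-1}\int_{h/2}^h\frac{|R_ig(\theta,z)|^2}{z^{2+p}}\dd z\,.
\]
We integrate this over $|\theta|\le1/h$, where the Gaussian density satisfies $\pi_0(\theta)\le C\pi_0(\theta+z\xi_i)$ for $0\le z\le h$. The integral of $|\nabla g|^2\pi_0$ over $|\theta|>1/h$ is at most $h\,\mathcal S(g)\le h^{p-1}\mathcal S(g)$. This proves \eqref{eq:interp}.

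Now take $g=\widetilde G-G$, and assume $\delta>0$, since otherwise $g=0$. Propositions~\ref{prop:stab}, \ref{prop:diff}, and~\ref{prop:reg}, applied to each model separately, give $\delta\le C$ and $\mathcal S(g)\le C$. The choice $h=\min\{1,\delta^{2/(p+1)}\}$ yields
\[
 \norm{\nabla g}_{L^2(\pi_0)}\le C\delta^{(p-1)/(p+1)}=C\delta^{1/(2n+1)}\,.
\]

By \eqref{eq:post}, the difference of the scores is
\begin{equation}\label{eq:scorediff}
 \nabla\log\widetilde\pi-\nabla\log\pi=(\nabla g)^\top\Sigma^{-1}(y-\widetilde G)-(\nabla G)^\top\Sigma^{-1}g\,.
\end{equation}
The bound in $L^1(\pi_0)$ follows from the Cauchy--Schwarz inequality. Since $|\widetilde G|\le C$ on the unit ball, the normalizing constant of $\widetilde\pi$ is at least $1/C$, and hence $(1+|y-\widetilde G|^2)\widetilde\pi\le C\pi_0$. Consequently,
\[
 \mathcal I(\widetilde\pi\mid\pi)\le C\norm{\nabla g}_{L^2(\pi_0)}^2+C\delta\,\big\||\nabla G|^2|g|\big\|_{L^2(\pi_0)}\le C\delta^{2/(2n+1)}+C\delta\,.
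\]
The last term is absorbed by the preceding one because $\delta\le C$ and $2/(2n+1)<1$.
\end{proof}

The two models in Proposition~\ref{prop:main} need not be related in any way. In particular, the trial spaces need not be nested or conforming. Since the errors are summable over the levels, the scores also converge for almost every $\theta$.

\begin{remark}
Ice sheet codes often replace $|Dv|^2$ in \eqref{eq:stokes} by $|Dv|^2+\varrho^2$ with $0<\varrho\le1$. This is a power-law model with one more component and the offset $e_0=(0,\varrho)$. The energy increases by at most $|\Omega|\varrho^p$, so \eqref{eq:growth} gives $\delta=\mathcal O(\varrho^{p/2})$. The regularized gradients and scores therefore converge to the unregularized ones at the rate $\mathcal O(\varrho^{p/(4n+2)})$ in the sense of \eqref{eq:main}, without any further hypothesis.
\end{remark}

\subsection{Consequences for MLSVGD}\label{sec:mlsvgd}

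The cost bound \cite[Proposition~5]{AHPP} assumes that the distributions produced by MLSVGD are dominated by a multiple of the prior. The finite-particle version of that condition gives the following statement. The particles need not be independent.

\begin{proposition}\label{prop:particles}
Let Assumptions~\ref{asm:values} and~\ref{asm:model} hold and let $|K|\le1$. Suppose that the average of the laws of the random particles $\theta^{[1]},\dots,\theta^{[N]}$ has a density $\mu\le b_3\pi_0$. Then, for every $N$,
\[
 \mathbb E\sup_\theta\big|\hat g^{(\ell)}(\theta)-\hat g(\theta)\big|\le Cb_3\big(b_0s^{-\alpha\ell}\big)^{1/(2n+1)}\,.
\]
If the ensemble also satisfies the stopping criterion $\bar g^{(\ell)}\le\epsilon$, then $\mathbb E\,\bar g\le\epsilon+Cb_3(b_0s^{-\alpha\ell})^{1/(2n+1)}$.
\end{proposition}

\begin{proof}
The terms $\nabla_1K$ in \eqref{eq:update} cancel in the difference. The supremum is thus at most the average of $|\nabla\log\pi^{(\ell)}-\nabla\log\pi|$ over the particles. The expectation of this average is at most $b_3$ times the $L^1(\pi_0)$ norm in \eqref{eq:main}. The second claim follows from the triangle inequality.
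\end{proof}

Thus the stopping criterion, which is evaluated with a surrogate, certifies approximate stationarity for the exact posterior. If a step on level $\ell$ costs $\mathcal O(s^{\gamma\ell})$, as in \cite{AHPP}, then a final level with step costs $\mathcal O(\epsilon^{-(2n+1)\gamma/\alpha})$ suffices for $\mathbb E\,\bar g\le2\epsilon$.

The Arolla experiment in \cite{AHPP} is planar, has $n=3$, and observes the velocity at points of $\Gamma_t$. Point values are not bounded on $W^{1,p}$. We can nevertheless treat them, because \eqref{eq:reg} controls the entire velocity field.

\begin{proposition}\label{prop:points}
Let $\Omega\subset\R^2$ and $1<n\le3$, and discretize \eqref{eq:stokes} with any sequence of finite element subspaces of $W^{1,p}(\Omega)$. There is a set of full measure in $\Gamma_t$ with the following property. If $G$ and $G^{(\ell)}$ are the velocities at finitely many points of this set and Assumption~\ref{asm:values} holds, then $G\in H^1_{\mathrm{loc}}(\R^d;\R^q)$ and
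\[
 \|\nabla G^{(\ell)}-\nabla G\|_{L^2(\pi_0)}+\|\nabla\log\pi^{(\ell)}-\nabla\log\pi\|_{L^1(\pi_0)}=\mathcal O\big(\ell\,s^{-\alpha\ell/(2n+1)}\big)\,.
\]
\end{proposition}

\begin{proof}
Since $p\ge4/3$, the trace is bounded from $W^{1,p}(\Omega)$ to $L^2(\Gamma_t)$. Hence $\theta\mapsto u_\theta|_{\Gamma_t}$ is locally Lipschitz with values in $L^2(\Gamma_t)$. Choose a jointly measurable representative $G_x(\theta)=u_\theta(x)$. By Fubini's theorem, $G_x\in H^1_{\mathrm{loc}}$ for almost every $x\in\Gamma_t$, with derivatives $\partial_iu_\theta(x)$. Propositions~\ref{prop:stab} and~\ref{prop:reg} show that
\[
 \int_{\Gamma_t}\big(\norm{G_x}_{L^2(\pi_0)}^2+\mathcal S(G_x)\big)\dd x<\infty\,.
\]
The same holds for the discrete velocities $G_x^{(\ell)}$, with a bound independent of $\ell$. For almost every $x$, therefore,
\[
 \norm{G_x}_{L^2(\pi_0)}^2+\mathcal S(G_x)+\sum_{\ell\ge1}\ell^{-2}\mathcal S(G_x^{(\ell)})<\infty\,.
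\]
For sensors at such points, $\mathcal S(G^{(\ell)}-G)=\mathcal O(\ell^2)$. Apply \eqref{eq:interp} with $h=s^{-2\alpha\ell/(p+1)}$, and then use \eqref{eq:scorediff} and the Cauchy--Schwarz inequality.
\end{proof}

Proposition~\ref{prop:particles} then holds for these sensors with an additional factor $\ell$ and a constant that depends on the sensors and the hierarchy.

\section{Example: Galerkin models of an ice slab}\label{sec:slab}

We now show that neither the exponent nor the averaging over the parameter in Proposition~\ref{prop:main} is an artifact of the proof. Throughout this section, $n>1$, $s>1$, and $\alpha>0$ are arbitrary, and $c,C>0$ denote constants that are independent of the level.

\subsection{Problem setup}

Consider an inclined slab of thickness two that is periodic in the direction of flow, with a constant log sliding coefficient $\theta\in\R$. Let $U(x)$ be the downslope velocity at height $x$. In suitable units, the energy \eqref{eq:stokes} of such a shear flow and the mean surface velocity are
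\begin{equation}\label{eq:slab}
 J_\theta(U)=\int_0^2F(U')\dd x+\frac12\mathrm e^\theta U(0)^2-\frac16\int_0^2U\dd x\,,\qquad BU=U(2)\,.
\end{equation}
The constant normal velocity allowed by the penalty decouples and is omitted. The exact solution is
\begin{equation}\label{eq:exact}
 U_\theta(x)=\frac{\mathrm e^{-\theta}}3+\int_0^x\Big(\frac{2-t}6\Big)^n\dd t\,.
\end{equation}
Every finite-dimensional subspace of $W^{1,p}(0,2)$ defines a conforming Galerkin model, and the sizes of all these models have a common bound.

We call a function on an interval \emph{balanced} if its restrictions to the four quarters of the interval are translates of one function, with the signs $+,-,-,+$. A balanced function is orthogonal to all affine functions.

\subsection{Optimality of the exponent}

\begin{proposition}\label{prop:sharp}
There are Galerkin models $G$ and $G^{(\ell)}$ of \eqref{eq:slab}, with two-dimensional trial spaces, that satisfy Assumptions~\ref{asm:values} and~\ref{asm:model} and, for all large $\ell$,
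\[
 \|\nabla G^{(\ell)}-\nabla G\|_{L^2(\pi_0)}\ge c\,\ell^{-2}s^{-\alpha\ell/(2n+1)}\,.
\]
For suitable data $y$, the same lower bound holds for $\mathcal I(\pi^{(\ell)}\mid\pi)^{1/2}$.
\end{proposition}

\begin{proof}
\emph{Trial spaces.} Let $\nu$ be a finite positive measure on $\R^2$ with bounded support. There is a bounded balanced $\sigma:(1,2)\to\R^2$ with
\[
 \int_1^2|v\cdot\sigma(x)|^p\dd x=\int|v\cdot a|^p\dd\nu(a)\,,\qquad v\in\R^2\,.
\]
To construct it, take a map on the first quarter with distribution $\nu/\nu(\R^2)$ and multiply it by $\nu(\R^2)^{1/p}$. For $v\in\R^2$, define $U$ by $U(0)=v_1$, by $U'=4v_2-\frac43v_1$ on $(0,1)$, and by $U'=v\cdot\sigma$ on $(1,2)$. Then $\int_0^2U=2v_1+\int_0^2(2-x)U'=6v_2$. On this trial space, \eqref{eq:slab} becomes
\begin{equation}\label{eq:twodim}
 J_\theta(v)=E(v)+\tfrac12\mathrm e^\theta v_1^2-v_2\,,\qquad Bv=4v_2-\tfrac13v_1\,,
\end{equation}
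with $pE(v)=|4v_2-\frac43v_1|^p+\int|v\cdot a|^p\dd\nu(a)$.

\emph{Choice of the energies.} Fix $\eta\in C_c^\infty(-1,1)$ with $\eta'(0)\ne0$, and let
\[
 P(a)=|a|^p+p|a_2|^p\eta(a_1/a_2)\,,\qquad a\in\R^2\,,
\]
where the last term is zero for $a_2=0$. The function $P$ is even, $p$-homogeneous, and smooth away from the origin. The Fourier coefficients
\[
 \int_0^\pi|\cos t|^p\mathrm e^{2\mathrm ijt}\dd t=\frac{\pi\,\Gamma(p+1)}{2^p\,\Gamma(1+p/2+j)\,\Gamma(1+p/2-j)}
\]
are nonzero and of exact order $|j|^{-1-p}$. Convolution with $|\cos|^p$ is therefore invertible on smooth $\pi$-periodic functions; see also \cite{Koldobsky}. It follows that $P(a)=\int_0^\pi|a_1\cos t+a_2\sin t|^p\phi(t)\dd t$, where $\phi$ is a positive constant plus a smooth function that depends linearly on $\eta$. We scale $\eta$ so that $\phi>0$.

For $k\ge1$ and $1\le j\le M_k$, set
\[
 M_k=\big\lceil s^{2\alpha k(2-p)/(p+1)}\big\rceil\,,\quad h_k=M_k^{-1/(2-p)}\,,\quad\lambda_k=\frac1{2k^2}\,,\quad\tau_{kj}=1+\frac{j-1/2}{M_k}\,.
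\]
Let $G$ be the model \eqref{eq:twodim} with
\[
 pE(v)=\big|4v_2-\tfrac43v_1\big|^p+\sum_{k\ge1}\frac{\lambda_k}{M_k}\sum_{j=1}^{M_k}\big|(v_1-\tau_{kj}v_2,\ h_kv_2)\big|^p\,.
\]
Let $G^{(\ell)}$ be the model whose energy $\widetilde E$ has $P$ in place of $|\cdot|^p$ in the terms with $k=\ell$. Both energies arise from measures $\nu$ as above. We drop the index $\ell$ from $M$, $h$, $\lambda$, and $\tau_j$, and take $\ell$ so large that $Mh=h^{p-1}\le1/2$.

For $v_2>0$ and $\tau=v_1/v_2$, we can write $E(v)=v_2^pH(\tau)$ and $\widetilde E(v)=v_2^p(H+\vartheta)(\tau)$, where
\[
 \vartheta(\tau)=\lambda h^2\sum_{j=1}^M\eta\Big(\frac{\tau-\tau_j}h\Big)\,.
\]
The summands have disjoint supports in $[1,2]$. For every $k$ and $\tau$,
\[
 \frac1{M_k}\sum_j\big(|\tau-\tau_{kj}|+h_k\big)^{p-2}\le C\Big(1+\frac{h_k^{p-2}}{M_k}\Big)=2C\,.
\]
Hence $H$ and $H+\vartheta$ are bounded in $C^2([0,5/2])$, uniformly in $\ell$. On $[1,2]$, we also have $H''\ge0$ and $H'\le-\frac43+\sum_k\lambda_k\le-\frac13$.

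\emph{The unperturbed solutions.} Testing the optimality condition with the minimizer $u=u_\theta$ gives
\begin{equation}\label{eq:euler}
 u_2=pE(u)+\mathrm e^\theta u_1^2>0\,,\qquad J_\theta(u)=-\Big(1-\frac1p\Big)u_2-\Big(\frac1p-\frac12\Big)\mathrm e^\theta u_1^2\,.
\end{equation}
The same identities hold for the minimizer $\widetilde u$ of the perturbed model. Put $W=pH-\tau H'$. On $[1,2]$, we have $W>0$ and $W'=(p-1)H'-\tau H''<0$. For $\tau=u_1/u_2\in[1,2]$, the optimality conditions are equivalent to
\[
 u=W(\tau)^{-n}(\tau,1)\,,\qquad\theta=\theta(\tau):=\log\frac{-H'(\tau)W(\tau)^{n-1}}\tau\,.
\]
The derivative $\theta'=H''/H'+(n-1)W'/W-1/\tau$ lies in $[-C,-1/2]$. So $\tau\mapsto\theta(\tau)$ is a bi-Lipschitz map of $[1,2]$ onto a compact interval $I$ that does not depend on $\ell$.

\emph{Error of the values.} Let $g=G^{(\ell)}-G$. The gradient of the perturbed energy at $u$ is
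\[
 r=u_2^{p-1}\big(\vartheta'(\tau),\ p\vartheta(\tau)-\tau\vartheta'(\tau)\big)\,.
\]
Both $r$ and $g$ vanish unless $\theta$ belongs to one of the $M$ disjoint intervals $I_j=\theta\big((\tau_j-h,\tau_j+h)\big)$, each of length at most $Ch$. On these intervals, \eqref{eq:growth} gives $|\widetilde u-u|\le C|r|\le C\lambda h$. Therefore
\begin{equation}\label{eq:valerr}
 \norm g_{L^2(\pi_0)}^2\le C\lambda^2h^2\cdot Mh=C\lambda^2h^{p+1}\le Cs^{-2\alpha\ell}\,,
\end{equation}
and Assumption~\ref{asm:values} holds.

\emph{Error of the gradients.} At $\theta=\theta(\tau_j)$, we have $|r|\ge c\lambda h$. The Hessian of the perturbed energy is uniformly bounded near $u$, so $|\widetilde u-u|\ge c\lambda h$ for large $\ell$. It remains to check that $B$ detects this difference. The two minimal energies differ by at most $C\norm\vartheta_\infty\le C\lambda h^2$. By \eqref{eq:euler},
\[
 \widetilde u_2-u_2=-\beta\,(\widetilde u_1-u_1)+\mathcal O(\lambda h^2)\,,\qquad\beta=\frac{1/p-1/2}{1-1/p}\,\mathrm e^\theta(\widetilde u_1+u_1)\in[0,C]\,.
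\]
It follows that $|\widetilde u_1-u_1|\ge c\lambda h$, and then that
\[
 |g(\theta(\tau_j))|=\big(4\beta+\tfrac13\big)|\widetilde u_1-u_1|+\mathcal O(\lambda h^2)\ge c\lambda h\,.
\]
Since $g$ vanishes at the endpoints of $I_j$, the Cauchy--Schwarz inequality gives $\int_{I_j}|g'|^2\ge c\lambda^2h$. Summing over $j$, we obtain
\[
 \norm{g'}_{L^2(\pi_0)}^2\ge c\lambda^2Mh=c\lambda^2h^{p-1}\ge c\,\ell^{-4}s^{-2\alpha\ell/(2n+1)}\,.
\]
Finally, choose $y$ such that $|y-G^{(\ell)}|\ge1$ on $I$ for all $\ell$. Since $\pi^{(\ell)}\ge c$ on $I$, formula \eqref{eq:scorediff} gives $\mathcal I(\pi^{(\ell)}\mid\pi)^{1/2}\ge c\norm{g'}_{L^2(\pi_0)}-C\norm g_{L^2(\pi_0)}$. The last term is of lower order by \eqref{eq:valerr}.
\end{proof}

Thus \eqref{eq:main} fails with any exponent larger than $1/(2n+1)$. The power $2+p$ in \eqref{eq:reg} is optimal as well, because a larger power would improve the exponent through \eqref{eq:interp}.

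\subsection{A wrong limit at a prescribed parameter}

The second example has the exact Stokes solution as its limit. It shows that uniform convergence of the scores, as assumed in \cite{WZ}, does not follow from Assumptions~\ref{asm:values} and~\ref{asm:model}, even if $G$ is analytic.

\begin{proposition}\label{prop:lock}
Let $G(\theta)=U_\theta(2)$ be the exact map, and fix $\theta_*\in\R$. Let $v_b=U_{\theta_*}(0)$ and $v_d=U_{\theta_*}(2)-v_b$ be the contributions of sliding and deformation to the surface velocity. There are Galerkin models that satisfy Assumptions~\ref{asm:values} and~\ref{asm:model} and
\[
 \lim_{\ell\to\infty}\frac{\nabla G^{(\ell)}(\theta_*)}{\nabla G(\theta_*)}=\frac{v_b+v_d}{v_b+\frac{n+1}{n(n+2)}v_d}>1\,.
\]
\end{proposition}

\begin{proof}
Let $h=s^{-2\alpha\ell}$. The trial space on level $\ell$ is spanned by two functions. The first is $\varphi_1(x)=U_{\theta_*}(\min\{x,2-h\})$. The second, $\varphi_2$, equals one on $[0,2-h]$ and has a balanced derivative with values $\pm1$ on $(2-h,2)$.

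The trial function $\varphi_1+(\mathrm e^{-\theta}/3-v_b)\varphi_2$ coincides with $U_\theta$ on $[0,2-h]$, and its energy exceeds $J_\theta(U_\theta)$ by $\lesssim h$. The Galerkin solution has no larger energy. By \eqref{eq:growth} for the exact model, $|G^{(\ell)}(\theta)-G(\theta)|\lesssim h^{1/2}$, which gives Assumption~\ref{asm:values}.

For every test function $\varphi$,
\[
 \langle J_{\theta_*}'(\varphi_1),\varphi\rangle=\langle J_{\theta_*}'(\varphi_1)-J_{\theta_*}'(U_{\theta_*}),\varphi\rangle=-\frac16\int_{2-h}^2(2-x)\varphi'(x)\dd x\,.
\]
This vanishes for $\varphi=\varphi_1$ and $\varphi=\varphi_2$, so $\varphi_1$ is the Galerkin solution at $\theta_*$. Its strain rate is zero in the top layer. The space $V_{\theta_*}$ in Proposition~\ref{prop:diff} is therefore spanned by $\varphi_1$ alone, and \eqref{eq:lin} gives
\[
 \nabla G^{(\ell)}(\theta_*)=-\frac{\mathrm e^{\theta_*}v_b^2\ \varphi_1(2)}{\mathrm e^{\theta_*}v_b^2+\frac1n\int_0^2|\varphi_1'|^p}\,.
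\]
By \eqref{eq:exact}, we have $\mathrm e^{\theta_*}v_b^2=v_b/3$ and $\nabla G(\theta_*)=-v_b$. As $\ell\to\infty$, we also have $\varphi_1(2)\to v_b+v_d$ and $\int_0^2|\varphi_1'|^p\to\frac{n+1}{3(n+2)}v_d$. Substituting these values proves the claim.
\end{proof}

An arbitrarily thin rigid layer thus removes the sliding mode from the linearized problem. For $n=3$ and slow sliding, the limiting adjoint gradient is too large by a factor close to $15/4$.

\section{Conclusion}\label{sec:conc}

For Glen's law, the hypothesis on the values of the surrogates in \cite{AHPP} also controls the scores that MLSVGD evaluates. The rate is reduced by the factor $2n+1$, and for the gradients in $L^2(\pi_0)$ and the Fisher information this loss is optimal over Galerkin models. We have assumed, and not proved, Assumption~\ref{asm:values} and the envelope condition in Proposition~\ref{prop:particles}, and we have not addressed the convergence of SVGD in time.

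Two questions remain open. The limit in Proposition~\ref{prop:sharp} is itself a Galerkin model with a specially constructed trial space, so standard finite elements on a given glacier may admit a better rate. We also do not know whether the exponent is optimal for the $L^1(\pi_0)$ error of the scores, which is the norm used in Proposition~\ref{prop:particles}.

\end{document}
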